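# Limits of Factor Sharing in Federated LoRA: An Exact Threshold for Spurious Minima in the Least-Squares Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated low-rank adaptation (LoRA) can share either the input factor $A$ or the output factor $B$ across clients. Xu et al. compare the two choices through the global minima of a least-squares surrogate. We determine when the minimum for sharing $A$ controls the points at which local optimization can stop. Suppose that the clients' input covariances agree with a common matrix up to a factor $\kappa$, and that rank-$r$ adapters compete with the best shared factor of rank $m\le r$. We give an explicit threshold $\kappa_\star(r,m)$, exact in the worst case over dimensions and numbers of clients. Below it, every second-order stationary point has loss at most a constant times the rank-$m$ optimum, with a constant depending only on $\kappa,r,m$. Above it, there are instances with optimum zero and a local minimum of positive loss. For $m=1$ the threshold is $(2+\sqrt r)^2/3$, compared with the known sharp threshold $1+2\sqrt r$ for general low-rank recovery. For fixed $m\ge2$ it is $2\sqrt{r/(m-1)}+O(1)$. On our instances, both selection criteria of Xu et al. choose $A$. With full participation and one small exact-gradient step per round, their algorithm then reaches the spurious loss with positive probability.

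## I. Introduction

LoRA adapts a pretrained model by adding a product $BA$ of two thin matrices to a frozen weight [2]. In personalized federated learning, the server can maintain one factor while each client keeps the other [3]. Xu et al. [1] call the resulting strategies Share-A/Local-B and Share-B/Local-A. They express the smallest least-squares loss of each strategy as a projection residual, $\mathcal E_A$ or $\mathcal E_B$, and favor the side with the smaller residual. Their algorithm, FedAS-LoRA, makes this choice with an input-based score, the Rank-Aware Shared-Subspace Sufficiency (RSS).

A residual is the global minimum of a nonconvex problem, whereas training moves locally. For sharing $B$ the distinction is harmless, since every local minimum is global. For sharing $A$, different clients measure errors in the common factor with different covariances, and this can create spurious minima. *How much input heterogeneity can a rank-$r$ adapter tolerate before a small residual stops guaranteeing a small loss at local minima?*

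We answer this question exactly for the surrogate of [1]. Let $\kappa$ measure the disagreement among the covariances (Assumption 1), and let $m\le r$ be the rank of the comparison solution. The threshold is

$$
\kappa_\star(r,m)=\min_{c\ge2}\Big\{c+\frac{r}{\psi(c)}\Big\},\qquad
\psi(c)=m(c-1)-\frac{(c-2)^2}{c}. \tag{1}
$$

The contributions are the following.

- For $\kappa<\kappa_\star$, we bound the loss of every second-order stationary point by $C(\kappa,r,m)$ times the rank-$m$ residual. The desired adaptations are arbitrary. For every $r>m$, this range strictly extends the range $\kappa<1+2\sqrt{r/m}$ from general low-rank theory [12, 13].
- For $\kappa\ge\kappa_\star$, we construct an instance with $(r+1)m$ clients for which no such constant exists. For $\kappa>\kappa_\star$, the bad point is a local minimum.
- For $\kappa>\kappa_\star$, we show that both the residual comparison and the population RSS select $A$ on this instance. FedAS-LoRA with full participation and one small exact-gradient step per round can be trapped there from the usual LoRA initialization.

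## II. Related Work

### A. Factor Sharing and Shared Representations

FedSA-LoRA always shares $A$ [3], FedAS-LoRA selects a side [1], and FedSAIL aligns input-aware subspaces [4]. In the least-squares model, sharing $A$ amounts to learning a common linear representation. Standard analyses of that problem assume isotropic inputs [5, 6]. Zhang et al. [7] show that non-isotropic data bias alternating gradient methods, and they correct the updates by de-biasing and whitening. We study the unmodified population objective.

### B. Landscapes of Low-Rank Problems

Unweighted matrix factorization has no spurious local minima [8]. Weighted versions can have them [9] and are NP-hard in general [10].

The closest results are due to R. Y. Zhang [12, 13]. For factored positive semidefinite problems with condition number $\kappa$ and a rank-$m$ solution, he rules out spurious minima when $\kappa<1+2\sqrt{r/m}$. He also shows that this condition is sharp for $m=1$. The counterexample at $\kappa=3$ for $r=m=1$ goes back to [11]. These counterexamples may use arbitrary quadratic losses, whereas the federated loss separates over clients and output coordinates. Separability changes the threshold: deleting $(c-2)^2/c$ from (1) gives exactly $1+2\sqrt{r/m}$.

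Our proof averages the Hessian over random directions, a device used in landscape analyses such as [14]. The new step is a sharp inequality for a single row of a client's loss (Lemma 2).

## III. Preliminaries and Motivation

### A. The Least-Squares Model

Client $i\in\{1,\dots,N\}$ has a desired adaptation $\Delta_i\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ and an input second-moment matrix $\Sigma_i\succ0$. At rank $r$, the two objectives of [1] are

$$
F_A=\frac1N\sum_i\|(\Delta_i-B_iA)\Sigma_i^{1/2}\|_F^2,\qquad
F_B=\frac1N\sum_i\|(\Delta_i-BA_i)\Sigma_i^{1/2}\|_F^2 .
$$

Their minima over all factors are $\mathcal E_A(r)$ and $\mathcal E_B(r)$. A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian in the shared and local factors jointly. Every local minimum is an SOSP.

### B. Observation: Identical Targets Can Produce a Spurious Minimum

Take two clients with

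$$
\Delta_1=\Delta_2=(0,\ 1),\qquad
\Sigma_{1,2}=\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix},\qquad 0<\rho<1 .
$$

Then $\mathcal E_A(1)=0$. For $A=(1,z)$, optimizing the local factors leaves the loss

$$
\frac12\sum_\pm\frac{1-\rho^2}{1\pm2\rho z+z^2}
=(1-\rho^2)\big(1+(4\rho^2-1)z^2+O(z^4)\big).
$$

If $\rho>1/2$, that is, if $(1+\rho)/(1-\rho)>3$, then $z=0$ is a spurious local minimum. Each client uses the wrong feature as a proxy for the right one, and the two clients use it with opposite signs.

### C. Landscape Asymmetry Between the Factors

The following restatement of a classical fact [8] shows that this cannot happen on the output side.

**Proposition 1.** *For all $\Delta_i$ and all $\Sigma_i\succ0$, every SOSP of $F_B$ has loss $\mathcal E_B(r)$.*

The reason is that each local factor $A_i$ absorbs its own $\Sigma_i^{1/2}$. A shared $A$ cannot absorb all of these matrices at once. Appendix A includes a proof.

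## IV. Main Results

### A. The Rank-Aware Threshold

**Assumption 1 (Input Heterogeneity).** There are a matrix $\Sigma\succ0$ and scalars $\omega_i>0$ such that $\omega_i\Sigma\preceq\Sigma_i\preceq\kappa\,\omega_i\Sigma$ for all $i$.

Thus $\kappa=1$ for identical covariances, however ill-conditioned they are. Throughout, $r\ge m\ge1$ are integers.

**Theorem 1.** *Let $1\le\kappa<\kappa_\star(r,m)$. There is a finite $C=C(\kappa,r,m)$ such that, on every instance satisfying Assumption 1, every rank-$r$ SOSP of $F_A$ satisfies*

$$F_A\le C\,\mathcal E_A(m).$$

*In particular, if $\mathcal E_A(m)=0$, every SOSP is a global minimum.*

Appendix B gives the proof and an explicit $C$.

For the converse, recall that RSS averages over clients the ratio of two input energies: that in the pooled top-$r$ eigenspace and that in the client's own. By *population RSS* we mean this score computed from the $\Sigma_i$, for centered inputs and without the numerical stabilizer. Its largest value is $1$, at which the rule of [1] shares $A$.

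**Theorem 2.** *Let $\kappa\ge\kappa_\star(r,m)$ and $\delta>0$, and let $c\ge2$ attain the minimum in (1). There is an instance satisfying Assumption 1, with $N=(r+1)m$, $d_{\rm in}=2r+m$, $d_{\rm out}=r+1$ and rank-one $\Delta_i$, such that*

$$\mathcal E_A(r)=\mathcal E_A(m)=0<\mathcal E_B(r)<\delta$$

*and $F_A$ has a rank-$r$ SOSP of loss $c$. If $\kappa>\kappa_\star(r,m)$, this point is a local minimum and the population RSS equals $1$.*

The proof is in Appendix C. Below the threshold, the margin $C\mathcal E_A(m)<\mathcal E_B(r)$ certifies that every SOSP for sharing $A$ beats every solution that shares $B$. Above it, no margin between the residuals gives such a certificate.

Formula (1) has four consequences.

- **No spare rank.** Since $\psi(c)\le m(c-1)$, with equality only at $c=2$, we have $\kappa_\star\ge1+2\sqrt{r/m}$, with equality exactly when $r=m$. In particular, $\kappa_\star(m,m)=3$.
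- **One common direction.** For $m=1$, substituting $z=3c-4$ turns the objective into $(z+4+r+4r/z)/3$. Hence $\kappa_\star(r,1)=(2+\sqrt r)^2/3$.
- **Several common directions.** For $m\ge2$, the identity $\psi(c)=(m-1)(c-1)+3-4/c$ gives
$$0\le 1+2\sqrt{\frac r{m-1}}-\kappa_\star(r,m)\le\frac3{m-1}.$$
- **Required rank.** As $\kappa\to\infty$, the necessary and sufficient rank is asymptotic to $3\kappa$ for $m=1$ and to $(m-1)\kappa^2/4$ for $m\ge2$.

| | $r=8$ | $r=16$ | $r=64$ |
|---|---|---|---|
| $m=1$ | 7.77 (6.66) | 12 (9) | 33.33 (17) |
| $m=2$ | 5.17 (5) | 7.16 (6.66) | 14.59 (12.31) |

*Table I. Values of $\kappa_\star(r,m)$, with $1+2\sqrt{r/m}$ in parentheses.*

### B. Convergence to the Spurious Loss

Consider FedAS-LoRA sharing $A$, with full participation, exact gradients, one local step of size $\eta_\ell$ per round, and server learning rate $1$.

**Theorem 3.** *Let $\kappa>\kappa_\star(r,m)$, and take the instance of Theorem 2. There are $\eta_0>0$ and a nonempty open set $\mathcal U\subset\mathbb R^{r\times d_{\rm in}}$ with the following property. If $0<\eta_\ell\le\eta_0$ and the algorithm starts from $A\in\mathcal U$ and $B_i=0$, its iterates converge to a point of loss $c\ge2$.*

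The proof is in Appendix D. A Gaussian initialization of $A$ lies in $\mathcal U$ with positive probability, which we do not quantify. By contrast, every SOSP on the rejected side has loss below $\delta$.

The convergence guarantee of [1] therefore cannot be extended to convergence to the selected residual on general instances. This does not contradict their theorem, whose gradient-alignment assumption fails at the limit point.

## V. Conclusion

For the least-squares model of federated LoRA, we found the exact input heterogeneity at which the residual for sharing $A$ stops controlling second-order stationary points. Sharing $B$ has no such threshold. Extra rank removes the obstruction, at a cost linear in $\kappa$ for one common direction and quadratic for two or more. These are worst-case statements about a single linear layer with population losses. The threshold for a prescribed small number of clients remains open.

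## References

[1] X. Xu, B. Xiao, S. Qin, G. Feng, T. Q. S. Quek. Rethinking factor sharing in federated LoRA: A rank-aware adaptive approach. arXiv:2608.09742, 2026.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] P. Guo et al. Selective aggregation for low-rank adaptation in federated learning. ICLR, 2025.

[4] J. Du, S. He, L. Feng. What should federated LoRA share? FedSAIL via input-aware subspace alignment. arXiv:2609.32485, 2026.

[5] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[6] N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[7] T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. ICLR, 2024.

[8] P. Baldi, K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. Neural Networks, 1989.

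[9] N. Srebro, T. Jaakkola. Weighted low-rank approximations. ICML, 2003.

[10] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.

[11] R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? NeurIPS, 2018.

[12] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.

[13] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

[14] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. SIAM J. Optim., 2024.

[15] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.

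## Appendix A: Second-Order Conditions and Proof of Proposition 1

Changing the input coordinates and rescaling each pair $(\Delta_i,B_i)$ preserves losses and SOSPs. We may therefore assume $\kappa^{-1}I\preceq\Sigma_i\preceq I$ and absorb the factor $1/N$.

Let $j$ index the rows of all the $\Delta_i$. Row $j$ has target $y_j$, local coefficients $b_j\in\mathbb R^r$, and the covariance $\Sigma_j$ of its client. Writing $|z|_\Sigma^2=z^\top\Sigma z$, set

$$
v_j=A^\top b_j,\qquad e_j=y_j-v_j,\qquad g_j=\Sigma_je_j,\qquad F=\sum_j|e_j|^2_{\Sigma_j}.
$$

Let $V$ be the row space of $A$.

**Lemma 1.** *At an SOSP with $F>0$, we have $\dim V=r$, $g_j\in V^\perp$ and $\sum_jv_jg_j^\top=0$. There are vectors $w_j=h_j+a_j$, with $h_j\in V$ and $a_j\in V^\perp$, such that*

$$|w_j|^2\le\kappa-1,\qquad e_j=g_j+(w_j\cdot g_j)w_j, \tag{2}$$

*and every linear map $X:V\to V^\perp$ satisfies*

$$
\sum_j\Big[|Xv_j|^2-|X^\top g_j|^2-\frac{(a_j\cdot Xv_j+g_j\cdot Xh_j)^2}{1+|a_j|^2}\Big]\ge0. \tag{3}
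$$

*Proof.* Suppose $A^\top u=0$ for a unit vector $u$. Perturb $A$ in the direction $uf^\top$ and $b_j$ in the direction $t_ju$. The second-order coefficient of $F$ is

$$\sum_j(u\cdot b_j)^2|f|_{\Sigma_j}^2-2\sum_jt_j\,f\cdot g_j .$$

It is nonnegative for all $f$ and $t_j$ only if every $g_j$ vanishes, which contradicts $F>0$. Hence $\dim V=r$. The first-order conditions $Ag_j=0$ and $\sum_jb_jg_j^\top=0$ give the next two claims.

Put $K_j=\Sigma_j^{-1}-I$, so that $0\preceq K_j\preceq(\kappa-1)I$. Define $w_j=K_jg_j/\sqrt{g_j^\top K_jg_j}$, or $w_j=0$ if $K_jg_j=0$. Cauchy–Schwarz gives $w_jw_j^\top\preceq K_j$. Thus (2) holds and $\Sigma_j\preceq(I+w_jw_j^\top)^{-1}$.

For any $d_j\in V$, a linear perturbation of the factors produces the fitted rows $(I+tX)(v_j+td_j)$. Its second-order coefficient is

$$\sum_j\big[|d_j+Xv_j|^2_{\Sigma_j}-2g_j\cdot Xd_j\big], \tag{4}$$

which is nonnegative. Now use $|z|^2_{(I+ww^\top)^{-1}}=\min_\lambda\{|z-\lambda w|^2+\lambda^2\}$. Minimizing first over $d$, at $d=\lambda h+X^\top g$, and then over $\lambda$ yields

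$$
\min_{d\in V}\Big\{|d+Xv|^2_{(I+ww^\top)^{-1}}-2g\cdot Xd\Big\}
=|Xv|^2-|X^\top g|^2-\frac{(a\cdot Xv+g\cdot Xh)^2}{1+|a|^2}. \tag{5}
$$

This proves (3). ∎

*Proof of Proposition 1.* Substitute $A_i\Sigma_i^{1/2}$ for $A_i$ and transpose. Then $F_B$ takes the form above with every $\Sigma_j=I$, so $w_j=0$. We may assume $F>0$.

Let $Z$ and $G$ have rows $v_j$ and $g_j$. Lemma 1 gives $ZG^\top=0$ and $Z^\top G=0$. The nonzero singular values of the target $Z+G$ are therefore those of $Z$ together with those of $G$. Taking $X=fu^\top$ in (3) gives $|Zu|\ge|Gf|$ for all unit $u\in V$ and $f\in V^\perp$. So $Z$ carries the $r$ largest singular values, and it is optimal by the Eckart–Young theorem. ∎

## Appendix B: Proof of Theorem 1

Fix an SOSP with $F>0$, and an $m$-dimensional row space $V_\star$ attaining $\mathcal E_A(m)$.

### 1) Reduction to dimension $r+m$

If necessary, append input coordinates with identity covariance, zero targets and zero columns of $A$. This preserves the SOSP. Choose a subspace $W\supseteq V+V_\star$ of dimension $r+m$. Replace $y_j$ by its $\Sigma_j$-orthogonal projection onto $W$, and replace $\Sigma_j$ by its compression to $W$.

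This subtracts the same nonnegative constant from the loss of every fit in $W$. It also preserves the SOSP and the bounds on $\Sigma_j$. It therefore suffices to prove $F\le C'E_\star$ inside $W$, where $E_\star$ is the remaining loss of $V_\star$, and to take $C=1+C'$. From now on, orthogonal complements are taken in $W$.

Let $P$ be the orthogonal projector onto $V_\star^\perp$, so $\operatorname{tr}P=r$. Let $S$ be its compression to the $m$-dimensional space $V^\perp$. Then $0\preceq S\preceq I$ and $\sigma:=\operatorname{tr}S\le m$. Define

$$
\beta_j=Pe_j,\quad \xi_j=Py_j,\quad \tilde\beta_j=\beta_j-\xi_j=-Pv_j,\quad \zeta_j=Ph_j,\quad s_j=g_j^\top Sg_j,
$$

and put $\Gamma=\sum_j|g_j|^2$ and $\Xi=\sum_j|\xi_j|^2$. The covariance bounds and Lemma 1 give

$$F\le\kappa\Gamma,\qquad \Xi\le\kappa E_\star,\qquad \sum_j\beta_j\cdot g_j=\sum_j\xi_j\cdot g_j. \tag{6}$$

### 2) Averaging the Hessian

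Let $0\preceq T\preceq I$ act on $V^\perp$. In (3), take $X=T^{1/2}ZP|_V$, where $Z:W\to V^\perp$ has independent standard Gaussian entries. Taking expectations gives

$$
(r-\sigma)\sum_jg_j^\top Tg_j\le\sum_j\big[(\operatorname{tr}T)|\tilde\beta_j|^2-H_j(\tilde\beta_j)\big], \tag{7}
$$

where

$$H_j(\beta)=\frac{\|T^{1/2}(a_j\beta^\top-g_j\zeta_j^\top)\|_F^2}{1+|a_j|^2}.$$

First take $T=I-S$ and discard $H_j$. If $\sigma<m$, then $(m-\sigma)/(r-\sigma)\le m/r$, and so

$$\Gamma-\sum_js_j\le\frac mr\sum_j|\tilde\beta_j|^2. \tag{8}$$

If $\sigma=m$, then $S=I$ and (8) is trivial.

From now on, fix

$$T=I\ \text{ if }m=1,\qquad T=I-\tfrac mrS\ \text{ if }m\ge2.$$

With this choice,

$$r\Gamma\le\sum_j\big[m|\tilde\beta_j|^2-H_j(\tilde\beta_j)+2ms_j\big]. \tag{9}$$

For $m=1$, this follows from (7) because $\sigma\Gamma=\sum_js_j$. For $m\ge2$, add $\sigma$ times (8) to (7) and use $(r-\sigma)m/r+\sigma\le2m$.

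### 3) A sharp inequality for one row

Assume $r>m$; the case $r=m$ is treated in step 4. Then $\kappa_\star>3$. Enlarging $\kappa$ if necessary, assume $3<\kappa<\kappa_\star$. For $c>0$, define

$$
q(c)=(\kappa-c)\psi(c)=(m-1)(\kappa-c)(c-1)+\phi(c),\qquad \phi(c)=3\kappa+4-3c-\frac{4\kappa}c .
$$

Both $q$ and $\phi$ are strictly concave. With $\bar c=(\kappa+1)/2$, we have

$$q'(2)=m(\kappa-3)>0,\qquad q'(\bar c)=\frac{16\kappa}{(\kappa+1)^2}-3<0 .$$

So $q$ attains its maximum $q_0$ at some $c_0\in(2,\bar c)$. Since $\kappa<c_0+r/\psi(c_0)$, we have $q_0<r$.

**Lemma 2.** *With $\lambda=2(m-1)c_0+4$, every row satisfies*

$$m|\beta_j|^2-H_j(\beta_j)+2ms_j\le q_0|g_j|^2+\lambda\,\beta_j\cdot g_j .$$

*Proof.* Drop the index and write $H=H(\beta)$. If $g=0$, both sides vanish. Otherwise, by homogeneity, assume $|g|=1$. Set

$$\eta=a\cdot g,\qquad c=e\cdot g=1+\eta^2\in[1,\kappa],\qquad t=\beta\cdot g .$$

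By (2), $|e|^2\le(\kappa+1)c-\kappa$. Expanding $|(I-P)(e-ug)|^2\ge0$ shows that, for every real $u$,

$$|\beta|^2\le(\kappa+1-2u)c-\kappa+u^2+2ut-u^2s. \tag{10}$$

The first three terms on the right form the tangent line to $c\mapsto(\kappa-c)(c-1)$ at $u$. Let $\ell_u$ denote the tangent line to $\phi$ at $u$. Since $\ell_2(c)=(\kappa-3)c+4-\kappa$, taking $u=2$ gives

$$J:=\ell_2(c)+4t-4s-|\beta|^2\ge0 .$$

Combine the definition of $J$ with $m-1$ times (10) at $u=c_0$. The tangent line to $q$ at $c_0$ is the constant $q_0$, so

$$
m|\beta|^2\le q_0+\lambda t+D-J-\big((m-1)c_0^2+4\big)s,\qquad D:=\ell_2(c)-\ell_{c_0}(c).
$$

It remains to prove

$$J+H+\big((m-1)c_0^2+4-2m\big)s\ge D. \tag{11}$$

The coefficient of $s$ is $2$ for $m=1$ and at least $c_0^2$ for $m\ge2$. We may therefore assume $D>0$.

*Bounding $D$.* With $\theta=1-4/c_0^2\in(0,1)$, direct calculation gives

$$D=\kappa\big[\theta(c-2)-2(1-2/c_0)^2\big].$$

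Hence $c>2$. Put $\alpha=1-2/c>0$. Concavity gives $D\le\ell_2(c)-\phi(c)=\kappa\alpha(c-2)$. Thus

$$D\le\kappa(c-2)\min\{\alpha,\theta\}. \tag{12}$$

*Two lower bounds.* Multiply (10) at $u=c$ by $2/c$. Using $\phi(c)=(\kappa-c)\big(2(c-1)/c+\alpha\big)$, we obtain

$$
J+\alpha\big(|\beta|^2-(\kappa-c)\big)\ge\ell_2(c)-\phi(c)+2(c-2)s\ge\kappa\alpha(c-2). \tag{13}
$$

Let $H_0=|\eta\beta-\zeta|^2/c$. By (2), $|\zeta|^2\le|h|^2\le\kappa-c$. Moreover,

$$|\eta\beta-\zeta|^2=(\eta^2-1)(|\beta|^2-|\zeta|^2)+|\beta-\eta\zeta|^2 .$$

Therefore $H_0\ge\alpha(|\beta|^2-(\kappa-c))$. Together with (12) and (13), this gives

$$
J+H_0\ge D,\qquad J+\theta|\beta|^2\ge\min\{1,\theta/\alpha\}\,(J+\alpha|\beta|^2)\ge D. \tag{14}
$$

If $m=1$, then $a=\eta g$ and $H=H_0$, which proves (11).

*The case $m\ge2$.* Here

$$\frac rm>\frac{q(\bar c)}m\ge(\bar c-1)^2-\frac{(\bar c-2)^2}2=\frac{\bar c^2}2-1 .$$

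Hence $L:=(r/m-c_0^2/4)^{-1}$ satisfies $0<L\le4/(\bar c^2-4)$. By (12), $D\le\kappa(\kappa-2)\theta\le4(\bar c-1)^2\theta$. It follows that

$$\frac{LD}{c_0^2}\le\frac{16(\bar c-1)^2}{\bar c^2-4}\cdot\frac{c_0^2-4}{c_0^4}\le1. \tag{15}$$

To check the last inequality, note that $(z-4)/z^2$ increases on $[4,8]$ and never exceeds $1/16$. If $\bar c^2\le8$, the middle expression is at most $16(\bar c-1)^2/\bar c^4\le1$. If $\bar c^2>8$, it is at most $(\bar c-1)^2/(\bar c^2-4)\le1$.

Write any $z\in V^\perp$ as $z_1g+z_\perp$ with $z_\perp\perp g$. Since $1/L+c_0^2/4=r/m$, Cauchy–Schwarz gives

$$\frac mr\,z^\top Sz\le\frac mr\big(|z_1|\sqrt s+|z_\perp|\big)^2\le Ls\,z_1^2+\frac4{c_0^2}|z_\perp|^2 .$$

Thus $T\succeq(1-Ls)gg^\top+\theta(I-gg^\top)$. Writing $a=\eta g+a_\perp$, we conclude that

$$
H\ge\frac{c\,(1-Ls)H_0+|a_\perp|^2\,\theta|\beta|^2}{c+|a_\perp|^2}\ge\min\{(1-Ls)H_0,\ \theta|\beta|^2\}.
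$$

If $H\ge\theta|\beta|^2$, then (14) gives (11). Otherwise $H\ge\rho H_0$, where $\rho=\max\{0,1-Ls\}\le1$. In that case (14) and (15) give

$$J+H\ge\rho(J+H_0)\ge(1-Ls)D\ge D-c_0^2s,$$

which again proves (11). ∎

### 4) Summing over rows

We have $|\beta_j|\le|e_j|\le\kappa|g_j|$. The function $\sqrt{H_j}$ is $1$-Lipschitz, and $\sqrt{H_j(\beta_j)}\le|\beta_j|+|g_j||\zeta_j|\le2\kappa|g_j|$. Consequently,

$$
|\tilde\beta_j|^2\le|\beta_j|^2+2\kappa|g_j||\xi_j|+|\xi_j|^2,\qquad
H_j(\tilde\beta_j)\ge H_j(\beta_j)-4\kappa|g_j||\xi_j| .
$$

For $r>m$, insert these bounds and Lemma 2 into (9). Using (6) and $\lambda\le2m\kappa$, we get

$$\gamma\Gamma\le8\kappa\sqrt{\Gamma\,\Xi}+\Xi,\qquad \gamma=\frac{r-q_0}m>0. \tag{16}$$

For $r=m$, we have $\kappa<3$. Inequality (10) used only (2), and with $u=(\kappa+1)/2\ge1$ it gives

$$|\beta_j|^2+s_j\le\tfrac14(\kappa-1)^2|g_j|^2+(\kappa+1)\,\beta_j\cdot g_j .$$

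Inserting this into (8) in the same way yields (16) with $\gamma=1-(\kappa-1)^2/4>0$.

In both cases, $8\kappa\sqrt{\Gamma\Xi}\le\gamma\Gamma/2+32\kappa^2\Xi/\gamma$. Hence $\Gamma\le(64\kappa^2/\gamma^2+2/\gamma)\,\Xi$. By (6), the theorem holds with

$$C=1+\frac{64\kappa^4}{\gamma^2}+\frac{2\kappa^2}{\gamma},$$

where $\kappa$ is the possibly enlarged value from step 3. ∎

## Appendix C: Proof of Theorem 2

**The instance.** Put $\kappa'=(\kappa+\kappa_\star)/2$, $x=c-1$ and $p=\kappa'-c>0$. Then $p\psi(c)\ge r$, with strict inequality if $\kappa>\kappa_\star$.

Split the input space orthogonally as $V\oplus V_\star\oplus V_0$, with dimensions $r$, $m$ and $r$. Let $f_1,\dots,f_m$ be an orthonormal basis of $V_\star$. Let $u_0,\dots,u_r\in V$ be the unit vertices of a regular simplex, so that

$$\sum_lu_l=0,\qquad \frac1{r+1}\sum_lu_lu_l^\top=\frac1rI_V .$$

For client $i=(l,k)$, define

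$$
w_i=\sqrt p\,u_l+\sqrt x\,f_k,\qquad
\Sigma_i=(I_{V\oplus V_\star}+w_iw_i^\top)^{-1}\oplus\frac\kappa{\kappa'}I_{V_0},\qquad
\Delta_i=c\,o_if_k^\top,
$$

where the $o_i\in\mathbb R^{r+1}$ are unit vectors. The eigenvalues of $\Sigma_i$ lie in $[1/\kappa',\kappa/\kappa']$, so Assumption 1 holds. All target rows lie in $V_\star$, so $\mathcal E_A(m)=0$.

The residual $\mathcal E_B(r)$ is the smallest eigenvalue of $N^{-1}\sum_i\Delta_i\Sigma_i\Delta_i^\top$. Since $N\ge r+1$, we can choose the $o_i$ to span $\mathbb R^{r+1}$ while lying arbitrarily close to one vector. This gives $0<\mathcal E_B(r)<\delta$.

If $\kappa>\kappa_\star$, then $\kappa/\kappa'>1$. The top-$r$ eigenspace of every $\Sigma_i$, and of every average of them, is then $V_0$. Hence the population RSS equals $1$.

**Stationarity.** Identify $V$ with $\mathbb R^r$, and take

$$A=[I_r\ \ 0\ \ 0],\qquad B_i=-\sqrt{xp}\;o_iu_l^\top .$$

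For each client, use an orthonormal output basis beginning with $o_i$. All rows but the first then have zero target and zero fit. The first row has

$$v_i=-\sqrt{xp}\,u_l,\qquad e_i=cf_k+\sqrt{xp}\,u_l=(I+w_iw_i^\top)f_k,\qquad g_i=f_k .$$

Thus $g_i\perp V$ and $\sum_iv_ig_i^\top=0$, so the point is stationary. Each client has loss $e_i\cdot g_i=c$.

**Curvature.** Near this point, write $A^\top=(I+X)M$, with $M:\mathbb R^r\to V$ invertible and $X=(X_\star,X_0):V\to V_\star\oplus V_0$. Write $Mb_j=v_j+d_j$ for every row. Then $(M,X,d)$ are smooth local coordinates, and $F_A$ does not depend on $M$.

The quadratic part of $F_A$ in $(X,d)$ is $1/N$ times (4). At $X=0$ it is positive definite in $d$. Minimize it over $d$. The rows with zero target contribute zero. For the others, apply (5) on $V\oplus V_\star$ with $h=\sqrt p\,u_l$ and $a=\sqrt x f_k$, and average over $(l,k)$. The result is

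$$
\Big(\frac{xp}r-\frac1m-\frac{p(x-1)^2}{c\,rm}\Big)\|X_\star\|_F^2+\frac{\kappa xp}{\kappa'r}\|X_0\|_F^2
=\frac{p\psi(c)-r}{rm}\|X_\star\|_F^2+\frac{\kappa xp}{\kappa'r}\|X_0\|_F^2 .
$$

This is nonnegative, so the point is an SOSP. If $\kappa>\kappa_\star$, the Hessian in $(X,d)$ is positive definite. Every point with $X=0$, $d=0$ and $M$ invertible is then a local minimum of loss $c$. ∎

## Appendix D: Proof of Theorem 3

In the stated setting, FedAS-LoRA is gradient descent on $F_A$ with step $\eta_\ell$, for the norm given by $\|A\|_F^2+N^{-1}\sum_i\|B_i\|_F^2$.

**The minima trap nearby iterates.** We use the standard finite-length argument, as in [15]. Fix a local minimum $z_\star$ from Appendix C. The Hessian in $(X,d)$ is positive definite. Hence, on some ball around $z_\star$, the gradient is bounded and Lipschitz, $F_A\ge c$, and $\|\nabla F_A\|\ge\mu\sqrt{F_A-c}$ for some $\mu>0$.

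For all sufficiently small $\eta_\ell$, a step from the concentric ball of half the radius stays in the full ball and decreases $F_A$ by at least $\frac{\eta_\ell}2\|\nabla F_A\|^2$. Such a step therefore satisfies

$$\|z_{n+1}-z_n\|\le\frac4\mu\Big(\sqrt{F_A(z_n)-c}-\sqrt{F_A(z_{n+1})-c}\Big).$$

Summing shows that there is an open neighborhood $\mathcal N$ of $z_\star$, independent of $\eta_\ell$, from which the iterates stay in the smaller ball and have finite total length. They converge to a stationary point, whose loss must be $c$.

**The flow from $B_i=0$ reaches a trap.** Consider the plane

$$A=a\,[I_r\ \ 0\ \ 0],\qquad B_i=-b\,o_iu_l^\top,\qquad a,b\in\mathbb R .$$

On it, $(\Delta_i-B_iA)\Sigma_i=o_i(\nu_1u_l+\nu_2f_k)^\top$, with $\nu_1,\nu_2$ independent of $i$. By the simplex identities, the gradient is tangent to the plane.

On this plane, $F_A=c+\nu(ab-\sqrt{xp})^2$ for a constant $\nu>0$. Gradient flow from $(a,b)=(1,0)$ conserves $ra^2-b^2$, so $a\ge1$ throughout. It also satisfies

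$$\frac d{dt}(ab-\sqrt{xp})=-2\nu\Big(a^2+\frac{b^2}r\Big)(ab-\sqrt{xp}).$$

The flow is therefore bounded and converges to a point with $ab=\sqrt{xp}$ and $a\ge1$. This is one of the local minima $z_\star$, so the flow enters its neighborhood $\mathcal N$ in finite time.

On that finite time interval, gradient descent converges uniformly to this flow as $\eta_\ell\to0$ and the initial $A$ tends to $[I_r\ 0\ 0]$. Hence there are $\eta_0>0$ and an open neighborhood $\mathcal U$ of this matrix such that every run with $A\in\mathcal U$, $B_i=0$ and $\eta_\ell\le\eta_0$ enters $\mathcal N$. It then converges to a point of loss $c$. ∎
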